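# Nash Equilibria in Finite-Horizon Semi-Markov Games with Risk Probability Criteria: Existence or Undecidability, According to Who Observes the Jumps

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper concerns $N$-person semi-Markov games over a finite horizon, with a hidden state and finite sets of actions and signals. Each player minimizes the probability that his accumulated reward fails to exceed a goal. Each jump is noticed by a group of players, called its audience. Sojourn times have densities and satisfy a standard non-explosion condition. We show that a Nash equilibrium exists if all noticed jumps have the same audience, or if no jump is noticed by two players. For every other family of audiences, there is a game with finitely many states, rational data and Poisson jump times that has no Nash equilibrium. Among such games, existence of an equilibrium is undecidable, and in fact $\Sigma^1_1$-complete, and the set of a player's equilibrium risks can be non-Borel. Two players suffice, one of whom misses only the first jump. Approximate equilibria exist for every family of audiences.

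## 1 Introduction

Under a risk probability criterion, a player is judged by the chance that his accumulated reward fails to exceed a goal. Completely observed games of this kind are treated by Huang et al. (2017) and Huang and Guo (2020). Wen, Xia and Yu (2025) solve the finite-horizon zero-sum semi-Markov game with a hidden state, and Bhabak et al. (2026) study a zero-sum stopping variant. Wen, Xia and Yu close by asking for Nash equilibria in $N$-person nonzero-sum games with partial observation.

In a semi-Markov model the decision epochs are random, so partial observation may concern the jumps as well as the state. In Wen et al. (2025) every player notices every jump. Otherwise, the jump times become continuous signals shared by some players and hidden from others. The classical existence results address two extremes. Public information is treated by Mertens and Parthasarathy (2003) and Solan (1998). Absolutely continuous private information is treated by Milgrom and Weber (1985); see Greinecker et al. (2026) for dynamic games. Between the extremes, one-stage games with nested information are also well behaved, and have exact equilibria when there are two players (Stinchcombe and White, 1992; see Jacobovic and Solan, 2024).

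Two kinds of negative result are close to ours. Simon (2003) and Hellman (2014) construct Bayesian games with finite action sets and no measurable equilibrium, by building an ergodic shift into the type space. Levy (2013) uses a related obstruction against stationary equilibria. For finite games with an infinite horizon, Ummels and Wojtczak (2011) show that existence of an equilibrium with constrained payoffs is undecidable, and Bouyer et al. (2014) obtain undecidability of existence itself with three players. Those proofs simulate a machine along arbitrarily long plays.

This paper determines which families of audiences guarantee a Nash equilibrium. We assume finite action and signal sets, sojourn times with densities, and a non-explosion condition. Equilibria are then guaranteed exactly when there is at most one nonempty audience, or all nonempty audiences are singletons. In every other case they can fail in a game with finitely many states, rational data and unit exponential sojourn times. Moreover, the existence problem for these games is $\Sigma^1_1$-complete, so no arithmetical condition on the data characterizes existence. This happens already with two players, when player 1 notices all jumps, player 2 notices all but the first, and only three decisions affect the outcome.

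The existence half adapts known methods. It covers the $N$-person version of the model of Wen et al. (2025) when the observable state is finite and the above assumptions hold. The main contribution is the other half, which rests on a feature of the probability criterion: a goal can test a linear inequality between two jump times. A player who privately notices the first jump can therefore compare integrals of an opponent's mixed action over two different time intervals. In equilibrium these integrals must agree, which forces a functional equation with a rescaled argument. In this way the equilibrium conditions generate the doubling map and the runs of counter machines.

Several ingredients are borrowed. Pinning down a mixed action through its integrals goes back to an example of Radner and Rosenthal (1982). Our arithmetic gates are in the style of Daskalakis et al. (2009), and the coding of a counter by $2^{-n}$ is as in Ummels and Wojtczak (2011). The parity obstruction is of the kind used by Simon and Hellman, and is familiar from Tsirelson's equation (Yor, 1992).

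Section 2 sets up the model. Section 3 represents the criteria in sequence form and proves the existence results. Section 4 proves a simulation theorem and deduces the dichotomy. Section 5 concludes.

## 2 Partially Observable Semi-Markov Games

The players are $i=1,\dots,N$, and the model consists of
$$\{E,\ (A_i),\ (Z_i),\ Q,\ Q_0,\ (r_i),\ (\lambda_i),\ T\}.$$

- $E$ is a Borel space of hidden states, and $Q_0$ is the initial distribution.
- $A_i$ is the finite action set of player $i$, and $A=\prod_iA_i$.
- $Z_i$ is his finite signal set, which contains a blank symbol $\circ$. The *audience* of $z\in Z=\prod_iZ_i$ is $\{i:z_i\ne\circ\}$.
- $Q(du,dy',z\mid y,a)$ is a stochastic kernel on $(0,\infty)\times E\times Z$ given $E\times A$. It gives the sojourn time, the next state and the signals.
- $r_i:E\times A\to[0,\infty)$ is a Borel reward rate, $\lambda_i$ is a goal, and $T>0$ is the horizon.

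At time $0$ every player chooses an action. Jumps occur at times $S_1<S_2<\cdots$, according to $Q$ and the actions in force. At a jump, each member of the audience learns the time and his own signal, and the members choose new actions simultaneously. The other players do not learn that a jump has occurred, and their actions stay in force.

Let $\Delta_k=\{0<t_1<\dots<t_k\le T\}$ carry Lebesgue measure. The set $\Delta_0$ is a point of mass one, and $t_0=0$.

**Definition 1.** An observed history of player $i$ is a pair $(t,w)$. Here $t\in\Delta_k$ lists the jump times he has noticed, and $w=(a_0,z_1,a_1,\dots,a_{k-1},z_k)$ lists his own actions and signals. A *policy* $\pi^i$ is a Borel stochastic kernel on $A_i$ given $(t,w)$.

A profile $\pi=(\pi^i)$ determines the law $\mathbb P^\pi$ of the state process $Y(\cdot)$ and the action process $A(\cdot)$ on $[0,T]$. Player $i$ minimizes his *risk*
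$$F_i(\pi)=\mathbb P^\pi(R_i\le\lambda_i),\qquad R_i=\int_0^Tr_i(Y(u),A(u))\,du .$$

**Definition 2.** A profile $\pi$ is an *$\varepsilon$-equilibrium* if $F_i(\pi)\le F_i(\sigma,\pi^{-i})+\varepsilon$ for every player $i$ and every policy $\sigma$ of his. A *Nash equilibrium* is a $0$-equilibrium.

**Definition 3.** (a) A *pattern* is a family $\mathcal G$ of nonempty sets of players. A game has pattern $\mathcal G$ if, for all $(y,a)$, the audience is $Q(\cdot\mid y,a)$-almost surely empty or in $\mathcal G$.

(b) A pattern is *tame* if it has at most one member, or if all its members are singletons.

(c) A *Poisson game* has finite $E$ and $Q(du,y',z\mid y,a)=e^{-u}du\,q(y',z\mid y,a)$, where $q,Q_0,r_i,\lambda_i,T$ are rational.

The information structure of Wen et al. (2025) corresponds to the pattern $\{\{1,\dots,N\}\}$, with signals that report the observable state and the previous actions.

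**Assumption 1.** For all $(y,a)$, the sojourn time has a Lebesgue density. There are $\delta,\epsilon_0>0$ such that $Q((0,\delta]\times E\times Z\mid y,a)\le1-\epsilon_0$ for all $(y,a)$.

Every Poisson game satisfies Assumption 1. The assumption gives, for every $\pi$,
$$\mathbb P^\pi(S_n\le T)\le e^T\,\mathbb E^\pi e^{-S_n}\le e^T(1-\epsilon_0+\epsilon_0e^{-\delta})^n. \tag{1}$$

## 3 Preliminaries

Assumption 1 is in force throughout this section. We use the sequence form of von Stengel (1996). The *plan* of $\pi^i$ is the family $x^i=(x^i_k)$, where $x^i_k(t,w,a)$ is the product of the probabilities that $\pi^i$ gives to the successive actions in $w$ and then to $a$. It satisfies
$$x^i_k\ge0,\qquad\sum_ax^i_0(a)=1,\qquad\sum_{a'}x^i_{k+1}\big((t,u),(w,a,z),a'\big)=x^i_k(t,w,a). \tag{2}$$
Conversely, taking ratios shows that a family satisfying (2) almost everywhere (a.e.) agrees a.e. with a plan. The plans thus form a convex compact set $\mathcal X_i$ in a product of spaces $L^\infty(\Delta_k)$ with their weak\* topologies.

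Let $h=(a_0,z_1,a_1,\dots,z_n,a_n)$ be a record of action and signal profiles in which only the audience changes its actions at each jump. Impose these actions. On the event that the signals are as recorded, $S_n\le T<S_{n+1}$ and $R_i\le\lambda_i$, the vector $(S_1,\dots,S_n)$ has a density $g_{i,h}\in L^1(\Delta_n)$. Hence
$$F_i(x)=\sum_{n\ge0}\sum_h\int_{\Delta_n}g_{i,h}(t)\prod_{j=1}^Nx^j[t,h]\,dt, \tag{3}$$
where $x^j[t,h]$ is the plan of player $j$ evaluated at his part of $(t,h)$. By (1), the series converges uniformly in $x$.

Part (a) of the next result uses a discretization like that of Myerson and Reny (2020).

**Proposition 1.** *For every pattern the following hold.*

*(a) An $\varepsilon$-equilibrium exists for each $\varepsilon>0$.*

*(b) If $N=2$ and player 2 instead maximizes $F_1$, the game has a saddle point.*

*Proof.* (a) Choose $n_0$ so that the terms of (3) with $n>n_0$ contribute at most $\varepsilon/4$. Cut $(0,T]$ into equal cells, and call a product of cells in strictly increasing order a box. If the cells are small enough, the remaining densities can be replaced by linear combinations of indicators of boxes, with total $L^1$-error at most $\varepsilon/4$. The resulting criteria satisfy $|\tilde F_i-F_i|\le\varepsilon/2$.

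For each player, consider the arrays that satisfy (2) with boxes of dimension at most $n_0$ in place of time vectors. They form a polytope, and each comes from a plan that is constant on these boxes. The $\tilde F_i$ are multi-affine on the product of the polytopes, so Kakutani's theorem gives an equilibrium there. A unilateral deviation to an arbitrary plan affects $\tilde F_i$ only through its averages over boxes, and these averages lie in the polytope. We thus have a Nash equilibrium for $(\tilde F_i)$, which is an $\varepsilon$-equilibrium for $(F_i)$.

(b) By (3), $F_1$ is affine and weak\* continuous in each plan separately. Since $\mathcal X_1$ and $\mathcal X_2$ are convex and compact, the minimax theorem of Fan (1953) gives a saddle point. ∎

We need the parametrized Lyapunov theorem (Dynkin and Evstigneev, 1976; Artstein, 1989). Let $\Gamma(t,u)\subset\mathbb R^d$ be a measurable, integrably bounded correspondence on $\Delta_{k+1}$ with nonempty compact values. Then for each measurable selection $\bar f$ of $\operatorname{co}\Gamma$, there is a measurable selection $f$ of $\Gamma$ with $\int f(t,u)\,du=\int\bar f(t,u)\,du$ for a.e. $t$.

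The next lemma follows the cluster-point method of Mertens and Parthasarathy (2003) and Solan (1998).

**Lemma 1.** *Let $\xi^m_k:\Delta_k\to\mathbb R^{d_k}$ be Borel, with $\sup_m|\xi^m_k|$ integrable for each $k\ge0$. Put*
$$\eta^m_k(t)=\int_{t_k}^T\xi^m_{k+1}(t,u)\,du,\qquad\Xi^m_k(t)=\big((\xi^m_l,\eta^m_l)(t_1,\dots,t_l)\big)_{0\le l\le k}.$$
*There are integrable Borel functions $\xi_k$ such that, with $\eta_k$ and $\Xi_k$ defined in the same way, $\Xi_k(t)$ is a cluster point of $(\Xi^m_k(t))_m$ for every $k$ and a.e. $t$.*

*Proof.* Take any cluster point as $(\xi_0,\eta_0)$. Suppose that $\Xi_k$ has been chosen, with $\eta_k$ not yet represented as an integral. Choose Borel indices $m_1(t)<m_2(t)<\cdots$ along which $\Xi^m_k(t)\to\Xi_k(t)$ a.e. Set
$$f_j(t,u)=\big(\xi^{m_j(t)}_{k+1},\eta^{m_j(t)}_{k+1}\big)(t,u),$$
and let $\Gamma(t,u)$ be the set of cluster points of $(f_j(t,u))_j$.

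The $f_j$ have a common integrable bound, so a subsequence converges weakly in $L^1$ to some $\bar f$. By Mazur's lemma, a.e.,
$$\bar f\in\bigcap_J\overline{\operatorname{co}}\{f_j:j\ge J\}=\operatorname{co}\Gamma .$$
The first component of $\int f_j\,du$ tends to $\eta_k$ a.e., so the first component of $\int\bar f\,du$ equals $\eta_k$. Replace $\bar f$ by a selection $f$ of $\Gamma$ with the same partial integrals, and put $(\xi_{k+1},\eta_{k+1})=f$. This completes the induction. ∎

**Theorem 1.** *Under Assumption 1, every game with a tame pattern has a Nash equilibrium.*

*Proof.* Suppose first that all nonempty audiences are singletons. We argue as Milgrom and Weber (1985) do. In each term of (3), every time variable occurs in at most one factor $x^j$. If $g_{i,h}$ is the indicator of a box, the integral factorizes and is jointly continuous in the plans. By $L^1$-approximation and uniform convergence, $F_i$ is jointly continuous. It is also affine in $x^i$, so the fixed point theorem of Glicksberg (1952), applied to the best responses, gives an equilibrium.

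Now suppose that there is one nonempty audience $G$. A player outside $G$ acts only at time $0$. We may store that action in the state, add him to $G$, and make his later actions ineffective. So assume that all players notice the same jumps.

Fix $i$ and $x^{-i}$, and integrate out the unnoticed jumps. Write $\langle y,f\rangle_k=\int_{\Delta_k}\sum_{w,a}y_k(t,w,a)f_k(t,w,a)\,dt$. For $y\in\mathcal X_i$,
$$F_i(y,x^{-i})=\sum_k\langle y,f\rangle_k,\qquad\mathbb P(\text{at least $k$ noticed jumps by time }T)=\langle y,\rho\rangle_k .$$
Here $f_k(t,w,a)$ and $\rho_k(t,w)$ are polynomials in the entries of $x^{-i}_k(t)$, whose coefficients are fixed nonnegative integrable functions of $t$. The events "exactly $k$ noticed jumps" and "at least $k+1$ noticed jumps" are disjoint. Comparing their densities for each record and using (2) gives, a.e.,
$$f_k(t,w,a)+\sum_z\int_{t_k}^T\rho_{k+1}((t,u),(w,a,z))\,du\le\rho_k(t,w).$$
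Monotone iteration from zero therefore yields functions $U_k,V_k$ such that, a.e.,
$$\begin{gathered}U_k(t,w,a)=f_k(t,w,a)+\sum_z\int_{t_k}^TV_{k+1}((t,u),(w,a,z))\,du,\\ V_k(t,w)=\min_aU_k(t,w,a),\qquad0\le U_k\le\rho_k .\end{gathered} \tag{4}$$
For any solution of (4), relation (2) gives $\langle y,U\rangle_k=\langle y,f\rangle_k+\langle y,V\rangle_{k+1}$. Also $\langle y,V\rangle_k\to0$ by (1). Summing over $k$,
$$F_i(y,x^{-i})=V_0+\sum_k\langle y,U-V\rangle_k. \tag{5}$$
The sum is nonnegative, and it vanishes for a policy that always chooses a minimizing action. Hence $V_0$ is the least risk against $x^{-i}$.

Take $2^{-m}$-equilibria $x^m$, with solutions $U^m,V^m$ of (4) for every player. By (5), the nonnegative functions $x^{m,i}_k(U^{m,i}_k-V^{m,i}_k)$ have integrals at most $2^{-m}$, so they tend to zero a.e. Apply Lemma 1 to $\xi^m_k=(x^m_k,U^m_k,V^m_k)$. At a fixed $t$, (2) and (4) are closed conditions on $\Xi_k(t)$. The resulting $(x,U,V)$ therefore satisfies (2), (4) and $x^i_k(U^i_k-V^i_k)=0$ a.e. By (5), $x$ is a Nash equilibrium. ∎

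## 4 Simulation Theorem and Existence Dichotomy

Until Theorem 3, fix a pattern $\mathcal G$ that is not tame. It has distinct members $G,H$ with $|G|\ge2$. After exchanging them if $G\subset H$, we also have $G\not\subset H$. Choose

- a *worker* in $G\setminus H$,
- an *inspector* in $G$, different from the worker,
- an *auditor* in $H$.

The auditor is not the worker, but may be the inspector. For $\mathcal G=\{\{1\},\{1,2\}\}$, player 2 is the worker and player 1 has both other roles.

All games constructed below are Poisson games with $T=2$. The first jump has audience $H$, and all later jumps have audience $G$. A signal reveals only that a jump has occurred. Write $s=S_1$ and $\theta=S_2$. Under every profile, $(s,\theta)$ has density $e^{-\theta}$ on $0<s<\theta$. Only three decisions matter:

- at time $s$, the auditor chooses $a\in\{-1,0,1\}^n$;
- at time $\theta$, the worker chooses $b\in\{0,1\}^n$;
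- at time $\theta$, the inspector chooses $c\in\{-1,0,1\}^n$.

For a rational affine function $\tau$ of $s$, possibly constant, put
$$\chi_\tau=\mathbb I\{\theta<\tau(s)\le2\}.$$

**Lemma 2.** *Let each player $i$ be given a gain $u_i$ that is a finite sum of terms of the forms*
$$\kappa(a,b,c)\,\chi_\tau\qquad\text{and}\qquad\kappa(a)\,\mathbb I\{s<\tau_0\},$$
*with rational-valued $\kappa$ and rational $\tau_0\le2$. One can compute a Poisson game of the above form in which $F_i(\pi)=C_i-C\,\mathbb E^\pi u_i$, for constants $C_i$ and $C>0$.*

*Proof.* Adding a constant to a coefficient $\kappa$ changes $\mathbb E^\pi u_i$ by a constant. After such additions and multiplication by a common denominator, every coefficient is a sum of $\{0,1\}$-valued functions. Padding with zeros, we may write $u_i=\sum_{j=1}^m\kappa_{ij}\chi_j$, where $\kappa_{ij}$ is $\{0,1\}$-valued and the indicators $\chi_j$ are common to all players.

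The hidden state contains an index $j$, drawn uniformly at time $0$, and the number of jumps so far, capped at three. It also stores the actions chosen at $s$ and $\theta$, each from the following jump onwards. Allow negative rates and take the goals to be zero for the moment.

If $\chi_j=\chi_\tau$ with $\tau(s)=\tau_0+\tau_1s$, pay player $i$ at rate $(\tau_0-2)/2$ throughout, plus $\tau_1$ before $s$, plus $\kappa_{ij}$ after $\theta$. Then
$$R_i=\tau(s\wedge2)-2+\kappa_{ij}(2-\theta)^+,\qquad\mathbb I\{R_i>0\}=\mathbb I\{\tau(s\wedge2)>2\}+\kappa_{ij}\chi_j .$$
The expectation of $\mathbb I\{\tau(s\wedge2)>2\}$ does not depend on $\pi$.

If $\chi_j=\mathbb I\{s<\tau_0\}$, pay at rate $(\tau_0-2)/2$ throughout, plus $\kappa_{ij}$ after $s$. Then $\mathbb I\{R_i>0\}=\kappa_{ij}\chi_j$.

Averaging over $j$ gives the formula. Finally, add a large integer $K$ to all rates and put $\lambda_i=2K$. ∎

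Let $I=(0,1)$, and write $[y]=\min\{1,\max\{0,y\}\}$. Let $J\subset I$ be an open interval with rational endpoints, and let $B$ be a strictly increasing rational affine map with $B(J)\subset I$. For $p:I\to[0,1]$, define
$$(\mathcal C_{J,B}\,p)(\omega)=\tfrac13e^{\omega-B\omega}p(B\omega)\quad\text{for }\omega\in J,\qquad(\mathcal C_{J,B}\,p)(\omega)=0\quad\text{for }\omega\in I\setminus J .$$
This function takes values in $[0,1]$, because $e<3$.

**Definition 4.** A *circuit* has unknown Borel functions $p_1,\dots,p_n:I\to[0,1]$ and one equation for each $p_k$. The equation is either

- an *arithmetic gate* $p_k=[L_k(p_1,\dots,p_n)]$, with $L_k$ rational affine, or
- a *copy gate* $p_k=\mathcal C_{J,B}\,p_j$, with $j,J,B$ depending on $k$.

Cyclic dependence is allowed. A *solution* satisfies all the equations a.e.

**Lemma 3.** *From a circuit one can compute a Poisson game with pattern $\mathcal G$ such that the solutions of the circuit are exactly the functions*
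$$p(\omega)=\mathbb E^\pi[\,b\mid\theta=1+\omega\,],\qquad\omega\in I, \tag{6}$$
*where $\pi$ ranges over the Nash equilibria.*

*Proof.* For a copy gate $k$, let $\alpha$ be the left endpoint of $J$ and $B'$ the slope of $B$. Put
$$X_k=b_k(\chi_{1+s}-\chi_{1+\alpha}),\qquad X'_k=\frac{b_j}{3B'}(\chi_{1+Bs}-\chi_{1+B\alpha}).$$
Take an integer $M>1+1/(3B')$ for all copy gates, and define
$$\begin{aligned}
u_{\rm aud}&=\sum_{k\ \rm copy}\Big(a_k(X_k-X'_k)-M|a_k|\,\mathbb I\{s\in(0,2)\setminus J\}\Big),\\
u_{\rm ins}&=\mathbb I\{1<\theta<2\}\sum_{k\ \rm arith}c_k\big(b_k-L_k(b)\big),\\
u_{\rm work}&=-\sum_{k\ \rm copy}\Big(a_kX_k+b_k\,\mathbb I\{\theta-1\in I\setminus J\}\Big)-\mathbb I\{1<\theta<2\}\sum_{k\ \rm arith}c_kb_k .
\end{aligned}$$
A player with two roles receives the sum of their gains, and players without a role receive zero. Up to null events these gains have the form required by Lemma 2. In the resulting game, each player maximizes his expected gain.

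For any profile, define $p$ by (6), and put $\bar a(s)=\mathbb E[a\mid s]$ and $\bar c(\omega)=\mathbb E[c\mid\theta=1+\omega]$. Given $s$, the action $a$ is independent of $\theta$. The worker misses the first jump, so given $\theta$, the action $b$ is independent of $(s,a,c)$. The expected gains thus depend only on the conditional laws of the single coordinates $a_k$ given $s$, and $b_k,c_k$ given $\theta$. A player can change any one of his conditional laws while keeping the others, even if he has two roles. In an equilibrium, each is therefore optimal separately.

Let $\pi$ be a Nash equilibrium, and consider an arithmetic gate. For a.e. $\omega$ with $p_k>L_k(p)$, the inspector chooses $\bar c_k=1$, so the worker chooses $p_k=0$. Likewise, $p_k<L_k(p)$ implies $p_k=1$. In all cases $p_k=[L_k(p)]$.

Consider a copy gate, and put $\hat p=\mathcal C_{J,B}\,p_j$. By the choice of $M$, we have $a_k=0$ almost surely on $\{s\in(0,2)\setminus J\}$. For $s\ge2$ all terms vanish. For $s\in J$, a change of variables gives
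$$W(s):=\int_\alpha^se^{-\omega}p_k(\omega)\,d\omega-\frac1{3B'}\int_{B\alpha}^{Bs}e^{-\omega}p_j(\omega)\,d\omega=\int_\alpha^se^{-\omega}(p_k-\hat p)(\omega)\,d\omega .$$
The auditor's expected gain from this gate is $e^{-1}\int_J\bar a_kW\,ds$. His optimality gives $\bar a_kW=|W|$ a.e. on $J$. If the worker replaces $p_k$ by the fixed function $\hat p$, his expected gain increases by
$$e^{-1}\int_J|W(s)|\,ds+\int_{I\setminus J}(1+\omega)e^{-1-\omega}p_k(\omega)\,d\omega .$$
Both terms must vanish. Differentiating $W$ gives $p_k=\hat p$ a.e. on $J$, and both functions vanish a.e. off $J$. So $p$ is a solution.

Conversely, let $p$ be a solution. Let the auditor choose $a=0$. At time $1+\omega$, let the worker choose $b_k=1$ with probability $p_k(\omega)$, and let the inspector choose $c_k=\operatorname{sign}(p_k-L_k(p))(\omega)$ for the arithmetic gates, with $\operatorname{sign}0=0$.

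Every $W$ vanishes, so the auditor cannot gain by deviating. The inspector's choice is optimal. The worker pays no penalty, and has $p_k=0$ where $c_k=1$ and $p_k=1$ where $c_k=-1$. This profile is a Nash equilibrium. ∎

Let $D\omega=2\omega\bmod1$ and $d=\mathbb I_{(1/2,1)}$. The map $D$ preserves Lebesgue measure and is ergodic. Addition modulo two is written $\oplus$.

**Lemma 4.** *(a) There are no Borel functions $y_k:I\to\{0,1\}$, $k\ge0$, with $y_k=d\oplus(y_{k+1}\circ D)$ a.e. for all $k$.*

*(b) Let $\mu:I\to[3,\infty)$ be Borel. There is no Borel $q:I\to[0,1]$ with $q=\big|d-[\mu\cdot(q\circ D)]\big|$ a.e.*

*Proof.* (a) Let $d_1,d_2,\dots$ be the binary digits of $\omega$. For each $n$,
$$(-1)^{y_0}=(-1)^{d_1+\dots+d_n}(-1)^{y_n\circ D^n}.$$
The last factor depends only on the digits after $d_n$. Hence $\mathbb E[(-1)^{y_0}\mid d_1,\dots,d_{n-1}]=0$. Martingale convergence gives $(-1)^{y_0}=0$, which is absurd.

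(b) Let $S=\{0<q<1\}$. If $q(D\omega)\in\{0,1\}$, then $q(\omega)\in\{0,1\}$. Thus $S\subset D^{-1}S$ up to a null set, and the two sets agree a.e. because their measures are equal. For a.e. $\omega\in S$ we then have $\omega/2\in S$. Since $d(\omega/2)=0$, it follows that $q(\omega/2)\ge3q(\omega)$. Iterating contradicts $q\le1$ unless $S$ is null. So $q$ is $\{0,1\}$-valued and $q=d\oplus(q\circ D)$, contrary to (a). ∎

**Definition 5.** A *constraint system* has an unknown Borel function $\varphi:I\to[0,1]^m$ and finitely many constraints of the form
$$\big(\varphi(B_1\omega),\dots,\varphi(B_l\omega)\big)\in P\qquad\text{for a.e. }\omega\in J. \tag{7}$$
Here $J$ and the $B_j$ are as in a copy gate, and $P$ is a finite union of closed rational polytopes.

**Theorem 2 (Simulation Theorem).** *Let $\mathcal G$ be a pattern that is not tame. From a constraint system one can compute a Poisson game with pattern $\mathcal G$ such that the solutions of the system are exactly the functions*
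$$\varphi_j(\omega)=e^{1-\omega}\,\mathbb E^\pi[\,b_j\mid\theta=1+\omega\,],\qquad j=1,\dots,m,$$
*where $\pi$ ranges over the Nash equilibria.*

*Proof.* By Lemma 3, it suffices to build a suitable circuit. Arithmetic gates give constants and free variables, the latter by $p_k=[p_k]$. They also give
$$\min\{x,y\}=[x-[x-y]],\qquad|x-y|=\big[[x-y]+[y-x]\big].$$
With copy gates we obtain $\mathbb I_J=[3\,\mathcal C_{J,\mathrm{id}}1]$. By adding copies along the two branches of $D$, we obtain
$$(\mathcal Dp)(\omega):=\tfrac13e^{\omega-D\omega}p(D\omega).$$

Take free variables $p=(p_1,\dots,p_m)$ and $v$. With $B_*\omega=(1+\omega)/2$, consider the requirements
$$v=3\,\mathcal Dv,\qquad v\ge6\,\mathcal C_{I,B_*}1-1,\qquad p_j\le v\quad(j\le m). \tag{8}$$
The first says that $e^{-\omega}v(\omega)$ is $D$-invariant, and so constant. The second reads $v\ge2e^{(\omega-1)/2}-1$. Letting $\omega\to1$ and using $v\le1$, we get $v=e^{\omega-1}$. This function does satisfy both requirements, since $(e^{(\omega-1)/2}-1)^2\ge0$.

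Under (8), the function $\varphi=p/v$ has values in $[0,1]^m$, and $3\,\mathcal C_{J,B}\,p=v\cdot(\varphi\circ B)$ on $J$. Let $\tilde P$ be obtained from $P$ by replacing each defining inequality $\ell(y)\le\ell_0$, with $\ell$ linear, by $\ell(y)\le\ell_0v$. Then (7) is equivalent to the requirement
$$\mathbb I_J=0\quad\text{or}\quad\big(v,\,3\,\mathcal C_{J,B_1}p,\dots,3\,\mathcal C_{J,B_l}p\big)\in\tilde P. \tag{9}$$

Each of (8) and (9) is a combination, by "and" and "or", of rational affine inequalities $L\le0$ in circuit variables. Measure the violation of $L\le0$ by $[L]$. Use truncated sums for "and" and minima for "or". This gives a variable $\beta$, computed from $(p,v)$ without cycles, that vanishes exactly where all the requirements hold. Complete the circuit with gates expressing
$$\gamma=[\beta+27\,\mathcal D\gamma],\qquad q=\min\big\{\gamma,\ \big|d-[27\,\mathcal Dq]\big|\big\}. \tag{10}$$

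If $\beta=0$ a.e., then $\gamma=q=0$ solves (10).

Suppose instead that $\beta>0$ on a set of positive measure, and that (10) holds. We have $27\,\mathcal D\gamma=\mu\cdot(\gamma\circ D)$ with $\mu=9e^{\omega-D\omega}>3$. So
$$\gamma\ge\min\{1,3\gamma\circ D\}\ge\gamma\circ D .$$
The two ends have the same integral, so $\gamma$ is $D$-invariant and hence constant. This constant is positive and satisfies $\gamma\ge\min\{1,3\gamma\}$, so it equals $1$. The second equation of (10) now contradicts Lemma 4(b).

Thus $(p,v)$ extends to a solution of the circuit exactly when $v=e^{\omega-1}$ and $p/v$ solves the constraint system. ∎

A *nondeterministic two-counter machine* has finitely many locations and finitely many transitions between them. A transition increments a counter, decrements a positive counter, requires a counter to be zero, or leaves the counters alone. Runs begin at a start location with both counters zero. A run is *recurring* if it visits a designated location $\ell_*$ infinitely often. Deciding whether a machine has a recurring run is $\Sigma^1_1$-hard (Alur and Henzinger, 1994).

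Recurrence is not a closed condition. In the next lemma it is enforced by measurability.

**Lemma 5.** *From a machine one can compute a constraint system that has a solution if and only if the machine has a recurring run. In any solution, a.e. $\omega$ carries a recurring run. For any recurring run, some solution carries that run at every $\omega$.*

*Proof.* For a component $g$ of the unknown, write
$$g_k(\omega)=g\big(2^{-k-1}(1+\omega)\big),\qquad k\ge0,\ \omega\in I .$$
The $g_k$ describe $g$ on disjoint intervals, so they can be prescribed independently. A constraint linking the arguments $\omega$ and $\omega/2$ on $J=I$ links levels $k$ and $k+1$ for all $k$ at once. Constraints on $J=(0,\frac12)$ and $J=(\frac12,1)$ can link $d(\omega)$, level $0$ at $\omega$, and levels $0$ and $1$ at $D\omega$.

The components are a location $\ell$, coded by finitely many rationals, two registers, four bits $f,h,y,y'$, and three reals $\hat f,\hat y,\hat y'$. A counter value $n$ is coded by the register value $2^{-n}$. We impose the following constraints, all of the form (7).

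1. At level $0$, the location is the start location and both registers equal $1$. Level $k+1$ follows from level $k$ by a transition. An increment halves a register, a decrement doubles it, and a zero test requires the value $1$. Since registers lie in $[0,1]$, a zero counter cannot be decremented.
2. The bits lie in $\{0,1\}$, and $f_k=1$ exactly when $\ell_k=\ell_*$.
3. For $g\in\{f,y,y'\}$, we have $\hat g_k=(2g_k+\hat g_{k+1})/3$.
4. We have $h_0=d$, $\ h_{k+1}=h_k$, $\ \hat f_0=\hat f_0\circ D$ and $\hat y'_0=\hat y_1\circ D$.
5. If $f_k=1$, then $y_k=0$. If $f_k=0$, then $y_k=h_k\oplus y'_k$.

In a solution, a.e. $\omega$ carries an infinite run, by constraint 1. Constraint 3 gives $\hat g_k=\sum_{j\ge0}2g_{k+j}3^{-j-1}$, and this number determines the bits $(g_{k+j})_{j\ge0}$. By constraint 4 and ergodicity, the sequence $(f_k)$ is a.e. independent of $\omega$, and $y'_k=y_{k+1}\circ D$. Therefore
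$$y_k=(1-f_k)\big(d\oplus(y_{k+1}\circ D)\big). \tag{11}$$
By Lemma 4(a), $f_k$ cannot vanish for all large $k$. So the runs are recurring.

Conversely, use a given recurring run at every $\omega$. Define $y_k$ by (11), working backwards from the first $k'\ge k$ with $f_{k'}=1$. Put $h_k=d$ and $y'_k=y_{k+1}\circ D$, and define the reals by their series. All these functions are Borel, and all five constraints hold. ∎

A set of finite objects is $\Sigma^1_1$ if membership means that some infinite sequence of integers satisfies an arithmetical condition. A set that is $\Sigma^1_1$-complete under computable many-one reductions is not arithmetical. In particular, neither it nor its complement is recursively enumerable.

Give the observed histories the product of Lebesgue and counting measure. Its total mass is finite, because $\Delta_k$ has volume $T^k/k!$. Policies, taken modulo null sets, then form a complete metric space under the $L^1$ distance. A *step policy* has rational values, depends on the times only through the cells of an equal partition of $(0,T]$, and is uniform after some history length. Step policies have finite descriptions and are dense.

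**Theorem 3.** *Let $\mathcal G$ be a pattern.*

*(a) If $\mathcal G$ is tame, every game with pattern $\mathcal G$ that satisfies Assumption 1 has a Nash equilibrium.*

*If $\mathcal G$ is not tame, the following hold for the Poisson games with pattern $\mathcal G$.*

*(b) Some of them have no Nash equilibrium. The set of those that have one is $\Sigma^1_1$-complete.*

*(c) One of them has a Nash equilibrium, although no computable sequence of step profiles converges in $L^1$ to any of its Nash equilibria.*

*(d) In one of them, the set $\{F_i(\pi):\pi\text{ is a Nash equilibrium}\}$ is not Borel for some player $i$.*

*Proof.* Part (a) is Theorem 1.

(b) Lemma 5 and Theorem 2 turn a machine into a Poisson game that has a Nash equilibrium exactly when the machine has a recurring run. This proves hardness. Any machine without a recurring run gives a game without an equilibrium.

For membership in $\Sigma^1_1$, note that $F_i$ is continuous in the $L^1$ distance, by (1), (3) and dominated convergence. In a Poisson game, $e^Tg_{i,h}$ is a rational combination of indicators of rational polyhedra. Hence $F_i$ is computable at step profiles, uniformly in the game, with (1) bounding the truncation error. Distances between step profiles are also computable.

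By completeness and density, an equilibrium exists if and only if there is a Cauchy sequence $(\pi^m)$ of step profiles such that
$$\lim_{m\to\infty}\big(F_i(\sigma,\pi^{m,-i})-F_i(\pi^m)\big)\ge0\qquad\text{for all $i$ and all step policies }\sigma. \tag{12}$$
Being Cauchy and satisfying (12) are arithmetical conditions on the sequence.

(c) The games that admit a *computable* Cauchy sequence satisfying (12) form an arithmetical set, since one now quantifies over programs. This set is contained in the set of games with an equilibrium, which is not arithmetical. So the inclusion is strict.

(d) Enumerate the nonempty finite sequences of natural numbers computably as $\sigma_0,\sigma_1,\dots$, each after its proper prefixes. Consider a machine that stores a current sequence, initially empty. In round $m$ it prints a bit of its choice. If that bit is $1$ and $\sigma_m$ extends the current sequence by one term, it may make $\sigma_m$ current and visit $\ell_*$. It visits $\ell_*$ at no other time. Two counters suffice for the deterministic work between choices (Minsky, 1967), and the printed bits are labels on transitions.

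The recurring runs print exactly those bit sequences that mark all nonempty prefixes of some infinite sequence. This set $\mathcal S$ is not Borel, because its intersection with the closed set of codes of trees is the set of ill-founded trees (Kechris, 1995, Theorem 27.1).

Add a real component $o$ to the system of Lemma 5. Require $o_k=(2j+o_{k+1})/3$ if step $k$ prints $j$, and $o_k=o_{k+1}$ if it prints nothing. Require also $o_0=o_0\circ D$. Recurring runs print infinitely many bits. So in each solution $o_0$ is a constant, and the possible constants form the image of $\mathcal S$ under the usual homeomorphism onto the Cantor set. This image is not Borel.

It remains to turn $o_0$ into a payoff. For each arithmetic gate $k$ of the circuit from Theorem 2, add the gates
$$p_k^+=[(L_k-1)/K],\qquad p_k^-=[-L_k/K],$$
where the integer $K$ exceeds $1+|L_k|$ on the unit cube. In any solution, $|p_k-L_k|=K(p_k^++p_k^-)$. For each new gate, the variable is at least its argument, so their absolute difference is also affine. The sum of these absolute differences over all arithmetic gates thus equals a fixed rational affine function $\Lambda(p)$ on solutions.

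In the game of Lemma 3, subtract $\mathbb I\{1<\theta<2\}\Lambda(b)$ from the inspector's gain. Add $\mathbb I\{3/2<\theta<2\}\,b_o$ to the auditor's gain, where $b_o$ is the coordinate belonging to $o$. The expectations of both terms depend only on the worker's policy, so the equilibria are unchanged. In every equilibrium the inspector's role now has expected gain zero, and the auditor's role has expected gain
$$\int_{1/2}^1(1+\omega)e^{-1-\omega}\,e^{\omega-1}o_0\,d\omega=\tfrac78e^{-2}\,o_0 .$$
By Lemma 2, the auditor's risk is an injective affine function of $o_0$, whether or not he is also the inspector. His set of equilibrium risks is therefore not Borel. ∎

As an illustration of (b), take a machine that searches for a contradiction in ZFC, visiting $\ell_*$ after each failed attempt and halting if it succeeds. The construction gives a specific two-player Poisson game that has a Nash equilibrium if and only if ZFC is consistent.

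## 5 Conclusion

For finite-horizon semi-Markov games with risk probability criteria, finite action and signal sets, and Assumption 1, the pattern of audiences decides whether a Nash equilibrium is guaranteed. Tame patterns always give one. For every other pattern, existence is $\Sigma^1_1$-complete already among Poisson games. Zero-sum saddle points and approximate equilibria exist for all patterns.

Three questions remain open here. Our examples use exact relations among the data, and we do not know whether nonexistence can persist under small perturbations. They also rely on the goal to rescale time, so they do not settle the case of Poisson games with expected rewards. Finally, the equilibria of Theorem 1 may depend on the whole observed history. We do not claim that they can be chosen stationary in a filtered state, as the saddle points of Wen et al. (2025) are.
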